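\documentclass[conference,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\expcnd}[2]{\mathbb{E}\left[#1 \,\middle|\, #2\right]}
\newcommand{\kl}[2]{D\left(#1 \,\middle\|\, #2\right)}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\supp}{\mathsf{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Binomial Channel: Short Proofs of Uniqueness and of the Bounds on the Support and the Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the binomial channel with $n\ge1$ trials and input in $[0,1]$. Zieder, Favano, Barletta, and Dytso showed that its capacity-achieving input is unique and has at most $2+\lfloor n/2\rfloor$ mass points, and they gave explicit bounds of order $\frac12\log n$ on the capacity $C(n)$. We give short, self-contained proofs of these results, with no loss in the constants.

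The first part treats the optimal input, using Rolle's theorem and polynomial interpolation. The second part derives both capacity bounds from the variance of the binomial law, without estimating its entropy. A separate short argument gives $\sqrt{\pi n/(2\rme)}\le \rme^{C(n)}\le 2+\sqrt{\pi n/(2\rme)}$ for every $n\ge1$. This determines the capacity to within $O(1/\sqrt n)$, compared with $O(1/\log n)$ in recent work.
\end{abstract}

\section{Introduction}

The binomial channel with $n\ge1$ trials maps an input $X\in[0,1]$ to an output $Y\in\{0,\ldots,n\}$ according to
\begin{equation}
P_{Y|X}(y|x)=\binom ny x^y(1-x)^{n-y}.
\end{equation}
Its capacity is
\begin{equation}\label{eq:capacity}
C(n)=\max_{P_X:\,X\in[0,1]} I(X;Y),
\end{equation}
and a maximizer is denoted by $P_{X^\star}$. Our aim is to give simple proofs of the theorems of Zieder, Favano, Barletta, and Dytso~\cite{ZFBD} on $P_{X^\star}$ and $C(n)$.

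\subsection{Literature Review}

There are three theorems in~\cite{ZFBD}. The first states that mutual information is strictly concave over the distributions on any $n+1$ input points, which leads to the uniqueness of $P_{X^\star}$. The second bounds the support size by $2+\lfloor n/2\rfloor$. Its proof counts the inflection points of the information density, after expressing the derivatives of that function through conditional means and showing that $0$ and $1$ are mass points. The third gives explicit bounds on $C(n)$. Its proof uses a dithered output, two-sided estimates of the binomial entropy, Kershaw's inequality for the gamma function, and a uniform bound on an auxiliary function.

The capacity is also the minimax redundancy of Bernoulli sources, for which Xie and Barron~\cite{XB} proved that $C(n)=\frac12\log\frac{\pi n}{2\rme}+o(1)$. Explicit bounds of this form were recently given in~\cite{BFBD} and in~\cite{FBZBD}, the extended version of~\cite{ZFBD}. The gap obtained in \cite[Prop.~1]{BFBD} is at most $17/\log\frac{\pi n}{2\rme}$ for $n\ge444$. The lower bound there again passes through the binomial entropy and Kershaw's inequality, and the upper bound is quoted from the analysis in~\cite{XB}. These works also raise the lower bound on the support size from order $\sqrt n$ to order $\sqrt{n\log\log n}$.

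We borrow several ideas, and prove what we need from each. Counting the zeros of the second derivative comes from~\cite{ZFBD}. Bounding mutual information from below through the error of an estimator is classical; see, e.g.,~\cite{BN}. Our first upper bound uses Shtarkov's maximum-likelihood weights~\cite{Shtarkov}, which we sum by the argument that G\'orecki et al.~\cite[Thm.~1]{GLMM} gave for general one-parameter families. A bound of the same order is also familiar in universal coding~\cite{WST}. Our second pair of bounds uses Jeffreys' prior, as in \cite{ZFBD,XB,BFBD}, and a binomial analogue of the digamma distribution that Cheraghchi introduced for the Poisson channel~\cite{Cheraghchi,CR}.

\subsection{Outline and Contributions}

Sec.~\ref{sec:prelim} writes the information density in a convenient form and proves the optimality conditions. Sec.~\ref{sec:input} proves the support bound, strict concavity, and uniqueness, i.e., \cite[Thms.~1 and~2, Cor.~1]{ZFBD}. It needs no conditional means, no determinants, and no knowledge of where the mass points lie. Sec.~\ref{sec:order} proves \cite[Thm.~3]{ZFBD} with better constants, together with the order-$\sqrt n$ lower bound on the support size. At that point all three theorems of~\cite{ZFBD} are established.

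Sec.~\ref{sec:sharp} gives a second, independent proof of the capacity bounds. It attains the exact constant term without appealing to~\cite{XB}, with a gap of at most $2.64/\sqrt n$ for all $n\ge1$. To our knowledge, this explicit estimate is new.

We neither use nor reprove the further results of~\cite{ZFBD} on individual mass points and on $n\le3$, or the improved support bound of~\cite{BFBD,FBZBD}.

\subsection{Notation}

Logarithms are natural, $0\log0=0$, and $0^0=1$. We write $H$ for entropy, $h$ for differential entropy, and $\kl{P}{Q}$ for relative entropy. The support of $P_X$ is $\supp(P_X)$, and $P_Y$ and $P_{Y^\star}$ are the outputs induced by $P_X$ and $P_{X^\star}$. The number of distinct zeros of $f$ in a set $\mathcal B$ is $\sfN(\mathcal B;f)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Information Density}

For non-negative weights $q(0),\ldots,q(n)$, not necessarily summing to one, let
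\begin{equation}
i(x;q)=\sum_{y=0}^n P_{Y|X}(y|x)\log\frac{P_{Y|X}(y|x)}{q(y)},
\end{equation}
which may be $+\infty$. If the weights are positive, then $\expcnd{Y}{X=x}=nx$ gives
\begin{equation}\label{eq:form}
i(x;q)=nx\log x+n(1-x)\log(1-x)+p(x),
\end{equation}
where
\begin{equation}\label{eq:poly}
p(x)=\sum_{y=0}^n P_{Y|X}(y|x)\log\frac{\binom ny}{q(y)}
\end{equation}
is a polynomial of degree at most $n$.

For every input $P_X$ and every distribution $Q$ on $\{0,\ldots,n\}$, splitting the logarithm gives
\begin{equation}\label{eq:golden}
\expect{i(X;Q)}=I(X;Y)+\kl{P_Y}{Q}.
\end{equation}
Taking $Q$ proportional to positive weights $q$, we obtain the usual duality bound
\begin{equation}\label{eq:dual}
C(n)\le\max_{x\in[0,1]}i(x;q)+\log\sum_{y=0}^n q(y).
\end{equation}

\subsection{KKT Conditions}

The maximum in~\eqref{eq:capacity} is attained, because $H(Y)-H(Y|X)$ is weakly continuous in $P_X$ and the distributions on $[0,1]$ form a weakly compact set. Fix one maximizer $P_{X^\star}$ and set
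\begin{equation}
\cA_n=\{x\in[0,1]:\ i(x;P_{Y^\star})=C(n)\}.
\end{equation}
The next lemma is standard (see, e.g.,~\cite{Kemperman}); we include its proof.

\begin{lemma}\label{lem:KKT}
The distribution $P_{Y^\star}$ is positive, and $i(x;P_{Y^\star})\le C(n)$ on $[0,1]$. Every capacity-achieving input induces $P_{Y^\star}$ and is supported in $\cA_n$.
\end{lemma}
\begin{proof}
For $\epsilon\in(0,1)$, let $Q_\epsilon$ be the output induced by $(1-\epsilon)P_{X^\star}+\epsilon\delta_x$. Applying~\eqref{eq:golden} to this input and then to $P_{X^\star}$,
\begin{align}
C(n)&\ge(1-\epsilon)\expect{i(X^\star;Q_\epsilon)}+\epsilon\, i(x;Q_\epsilon)\notag\\
&\ge(1-\epsilon)C(n)+\epsilon\, i(x;Q_\epsilon).
\end{align}
Thus $i(x;Q_\epsilon)\le C(n)$, and $\epsilon\to0$ gives $i(x;P_{Y^\star})\le C(n)$. Finiteness at $x=\frac12$ forces $P_{Y^\star}$ to be positive. If $P_X$ is any maximizer, then
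\begin{equation}
C(n)\ge\expect{i(X;P_{Y^\star})}=C(n)+\kl{P_Y}{P_{Y^\star}}.
\end{equation}
Hence $P_Y=P_{Y^\star}$, and $X$ lies almost surely in the closed set $\cA_n$.
\end{proof}

\section{Properties of the Capacity-Achieving Distribution}\label{sec:input}

\subsection{Discreteness and Cardinality}

We bound the support first, since uniqueness will follow from this bound.

\begin{theorem}\label{thm:support}
For $n\ge1$, every capacity-achieving input is supported in $\cA_n$, and
\begin{align}
|\cA_n|&\le2+\left\lfloor\tfrac12\sfN\big((0,1);\,i''(\cdot;P_{Y^\star})\big)\right\rfloor\label{eq:count1}\\
&\le2+\left\lfloor\tfrac n2\right\rfloor.\label{eq:count2}
\end{align}
\end{theorem}
\begin{proof}
The first claim is part of Lemma~\ref{lem:KKT}. By~\eqref{eq:form}, the function $f=i(\cdot;P_{Y^\star})$ is continuous on $[0,1]$ and smooth on $(0,1)$. Suppose that $x_1<\cdots<x_m$ lie in $\cA_n$, with $m\ge3$. The $m-2$ points $x_2,\ldots,x_{m-1}$ are interior maxima of $f$, and so are zeros of $f'$. By Rolle's theorem, $f'$ also vanishes in each of the $m-1$ intervals $(x_j,x_{j+1})$. Therefore $f'$ has at least $2m-3$ zeros in $(0,1)$, and $f''$ has at least $2m-4$. This proves~\eqref{eq:count1}.

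Differentiating~\eqref{eq:form} twice gives
\begin{equation}
x(1-x)f''(x)=n+x(1-x)p''(x).
\end{equation}
The right side is a polynomial of degree at most $n$ that equals $n$ at $x=0$. It has at most $n$ zeros, which proves~\eqref{eq:count2}.
\end{proof}

\subsection{Uniqueness and Symmetry}

\begin{theorem}\label{thm:unique}
Let $n\ge1$, and let $\cX\subset[0,1]$ have at most $n+1$ points. Over the distributions on $\cX$, the map $P_X\mapsto P_Y$ is injective and $I(X;Y)$ is strictly concave. Moreover, the capacity-achieving input on $[0,1]$ is unique and symmetric about $\frac12$.
\end{theorem}
\begin{proof}
The factorial moments of the binomial law give
\begin{equation}
\expect{\binom Yk}=\binom nk\expect{X^k},\qquad 0\le k\le n.
\end{equation}
So $P_Y$ determines $\expect{r(X)}$ for every polynomial $r$ of degree at most $n$. Choosing $r$ equal to $1$ at one point of $\cX$ and to $0$ at the others recovers the mass of that point. The linear map $P_X\mapsto P_Y$ is therefore injective. Since $H(Y)$ is strictly concave in $P_Y$ and $H(Y|X)$ is linear in $P_X$, strict concavity follows.

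All capacity-achieving inputs induce $P_{Y^\star}$ and are supported in $\cA_n$, where $|\cA_n|\le2+\lfloor n/2\rfloor\le n+1$. By injectivity they coincide. Finally, $(x,y)\mapsto(1-x,n-y)$ preserves the channel, so $1-X^\star$ is also optimal and has the same law as $X^\star$.
\end{proof}

\section{Bounds on the Capacity}

\subsection{Order-Tight Bounds}\label{sec:order}

Both bounds in the next theorem come from the identity
\begin{equation}\label{eq:var}
\expcnd{(Y-nx)^2}{X=x}=nx(1-x).
\end{equation}

\begin{theorem}\label{thm:order}
For $n\ge1$,
\begin{equation}
\frac12\log\frac{3n}{\pi\rme}\le C(n)\le\log\left(1+\frac\pi2\sqrt n\right).
\end{equation}
\end{theorem}
\begin{proof}
Let $X$ be uniform on $[0,1]$. Then $h(X)=0$, and $\expect{(X-Y/n)^2}=\frac1{6n}$ by~\eqref{eq:var}. Conditioning reduces entropy, and the Gaussian law maximizes entropy for a given second moment. Hence
\begin{align}
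I(X;Y)=-h(X|Y)&\ge-h(X-Y/n)\notag\\
&\ge-\frac12\log\frac{2\pi\rme}{6n},
\end{align}
which is the lower bound.

For the upper bound, take $q(y)=\max_xP_{Y|X}(y|x)$, so that $i(x;q)\le0$. Integrating the derivative of $P_{Y|X}(y|\cdot)$ from each endpoint to a maximizer gives
\begin{align}
2q(y)&\le P_{Y|X}(y|0)+P_{Y|X}(y|1)\notag\\
&\quad+\int_0^1\frac{|y-nx|}{x(1-x)}P_{Y|X}(y|x)\,\rmd x.
\end{align}
Sum over $y$, and use the Cauchy--Schwarz inequality with~\eqref{eq:var}:
\begin{equation}
2\sum_{y=0}^nq(y)\le2+\int_0^1\frac{\sqrt n\,\rmd x}{\sqrt{x(1-x)}}=2+\pi\sqrt n.
\end{equation}
The upper bound now follows from~\eqref{eq:dual}.
\end{proof}

We now check that this contains \cite[Thm.~3]{ZFBD}, which is inequality~\eqref{eq:original} below.

\begin{corollary}\label{cor:original}
For $n\ge1$, we have $|\supp(P_{X^\star})|\ge\rme^{C(n)}\ge\sqrt{3n/(\pi\rme)}$ and
\begin{align}
&\max\{\log2,\,L(n)\}\le C(n)\notag\\
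&\qquad\le\min\left\{\log\left(3+\left\lfloor\tfrac{n-1}2\right\rfloor\right),\,U(n)\right\},\label{eq:original}
\end{align}
where
\begin{align}
L(n)&=\log(\pi n)-\frac12\log\left(2\pi\rme\left(\frac n8+\frac1{12}\right)\right)\notag\\
&\quad-\frac{\log(16n^2)}{\sqrt{\pi(n+\frac14)}}-\log4-1,\\
U(n)&=\log\frac{\pi(n+1)}{\sqrt n}+\frac32+\frac{\log n}{2^{n+1}}\notag\\
&\quad+\frac12\log\left(\frac32\left(1+\frac1n\right)\right).
\end{align}
\end{corollary}
\begin{proof}
We have $C(n)\le H(X^\star)\le\log|\supp(P_{X^\star})|$. With Theorem~\ref{thm:order}, this gives the support bound. With Theorem~\ref{thm:support}, it gives $\rme^{C(n)}\le2+\lfloor\frac n2\rfloor\le3+\lfloor\frac{n-1}2\rfloor$. The uniform input on $\{0,1\}$ achieves $\log2$.

Dropping the constant $\frac1{12}$ and the third term of $L(n)$ can only increase it, so
\begin{equation}
L(n)\le\frac12\log\frac{\pi n}{4\rme^3}<\frac12\log\frac{3n}{\pi\rme}.
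\end{equation}
Keeping only the first term of $U(n)$ gives
\begin{equation}
U(n)>\log(\pi\sqrt n)>\log\left(1+\frac\pi2\sqrt n\right).
\end{equation}
Theorem~\ref{thm:order} completes the proof.
\end{proof}

\subsection{Bounds with a Vanishing Gap}\label{sec:sharp}

A different input and different weights give the exact constant term. Let $\psi=\Gamma'/\Gamma$ be the digamma function, and define
\begin{align}
u(t)&=\log\Gamma(t+\tfrac12)-t\psi(t+\tfrac12)+t,&&t\ge0,\\
v(t)&=\log\Gamma(t)-t\psi(t)+t+\tfrac12\log t,&&t>0.
\end{align}

\begin{lemma}\label{lem:uv}
The function $u$ is increasing with limit $\frac12\log(2\pi)$ at infinity. The function $v$ is decreasing with limit $\frac12\log(2\pi\rme)$.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{theorem}\label{thm:sharp}
For $n\ge1$,
\begin{equation}\label{eq:sharp}
\frac12\log\frac{\pi n}{2\rme}\le C(n)\le\log\left(2+\sqrt{\frac{\pi n}{2\rme}}\right).
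\end{equation}
\end{theorem}
\begin{proof}
For the lower bound, let $X\sim\mathrm{Beta}(\frac12,\frac12)$. Given $Y=y$, its law is $\mathrm{Beta}(y+\frac12,n-y+\frac12)$, and the ratio of the two densities is
\begin{equation}
\frac{f_{X|Y}(x|y)}{f_X(x)}=\frac{\pi\,n!\,x^y(1-x)^{n-y}}{\Gamma(y+\frac12)\Gamma(n-y+\frac12)}.
\end{equation}
The logarithm of a $\mathrm{Beta}(a,b)$ variable has mean $\psi(a)-\psi(a+b)$, as one sees by differentiating the beta integral in $a$. Applying this to $X$ and $1-X$ given $Y=y$, we get
\begin{align}
&\kl{P_{X|Y}(\cdot|y)}{P_X}\notag\\
&=\log(\pi\,n!)-n\psi(n+1)+n-u(y)-u(n-y)\notag\\
&=\log(\pi\sqrt n)-1+v(n)-u(y)-u(n-y)\label{eq:post1}\\
&\ge\frac12\log\frac{\pi n}{2\rme},\label{eq:post2}
\end{align}
where \eqref{eq:post1} uses $\psi(n+1)=\psi(n)+\frac1n$, and \eqref{eq:post2} uses Lemma~\ref{lem:uv}. The average of the left side over $P_Y$ is $I(X;Y)$, so the lower bound follows.

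For the upper bound, we choose weights for which the polynomial in~\eqref{eq:form} offsets the two logarithmic terms. Let $g(0)=0$ and $g(y)=y(\psi(y)-\psi(n))$ for $1\le y\le n$, and put
\begin{equation}
q(y)=\binom ny\rme^{g(y)+g(n-y)}.
\end{equation}
For integers $k\ge0$,
\begin{equation}\label{eq:harmonic}
\psi(k+1)-\psi(1)=\sum_{j=1}^k\frac1j=\int_0^1\frac{1-(1-s)^k}{s}\,\rmd s.
\end{equation}
Fix $x\in(0,1]$, and let $Z$ be binomial with parameters $n-1$ and $x$. Since $\expect{(1-s)^Z}=(1-xs)^{n-1}$, averaging~\eqref{eq:harmonic} and rescaling $s$ gives
\begin{equation}
\expect{\psi(Z+1)}-\psi(1)=\int_0^x\frac{1-(1-s)^{n-1}}s\,\rmd s.
\end{equation}
Subtract~\eqref{eq:harmonic} with $k=n-1$. As $yP_{Y|X}(y|x)=nx\,\mathbb P[Z=y-1]$, we obtain
\begin{align}
\expcnd{g(Y)}{X=x}&=nx\,\expect{\psi(Z+1)-\psi(n)}\notag\\
&=-nx\int_x^1\frac{1-(1-s)^{n-1}}s\,\rmd s\notag\\
&\ge nx\log x.
\end{align}
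The resulting inequality also holds at $x=0$, where both sides vanish. By symmetry, $\expcnd{g(n-Y)}{X=x}\ge n(1-x)\log(1-x)$. Hence \eqref{eq:form} and~\eqref{eq:poly} give $i(x;q)\le0$ on $[0,1]$.

It remains to sum the weights. We have $q(0)=q(n)=1$. For $0<y<n$, the identity $\log k!-k\psi(k)=v(k)-k+\frac12\log k$ at $k=n,\,y,\,n-y$ gives
\begin{equation}
q(y)=\frac{\sqrt n\,\rme^{v(n)-v(y)-v(n-y)}}{\sqrt{y(n-y)}}\le\sqrt{\frac{n}{2\pi\rme\,y(n-y)}},
\end{equation}
because $v(n)\le v(y)$ and $v(n-y)\ge\frac12\log(2\pi\rme)$ by Lemma~\ref{lem:uv}. The function $t\mapsto(t(n-t))^{-1/2}$ is convex on $(0,n)$, so its value at $y$ is at most its integral over $[y-\frac12,y+\frac12]$. Its integral over $(0,n)$ is $\pi$. Therefore
\begin{equation}
\sum_{y=0}^nq(y)\le2+\pi\sqrt{\frac n{2\pi\rme}}=2+\sqrt{\frac{\pi n}{2\rme}},
\end{equation}
and~\eqref{eq:dual} gives the upper bound.
\end{proof}

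We close with two consequences.
\begin{itemize}
\item The two sides of~\eqref{eq:sharp} differ by $\log\big(1+\sqrt{8\rme/(\pi n)}\big)\le2.64/\sqrt n$. This proves the binary case of the redundancy asymptotics of~\cite{XB}, with an explicit remainder for every $n\ge1$.
\item Theorem~\ref{thm:sharp} can replace Theorem~\ref{thm:order} in the proof of Corollary~\ref{cor:original}, since $\frac{\pi}{2\rme}>\frac3{\pi\rme}$ and $2+\sqrt{\pi n/(2\rme)}<\pi\sqrt n$. The support bound then becomes $|\supp(P_{X^\star})|\ge\sqrt{\pi n/(2\rme)}$.
\end{itemize}

\appendix[Proof of Lemma~\ref{lem:uv}]

For $s>0$, the inequality of arithmetic and geometric means gives
\begin{equation}
\frac1{(s+\frac12)^2}<\frac1s-\frac1{s+1}<\frac1{2s^2}+\frac1{2(s+1)^2}.
\end{equation}
Let $t>0$ and sum over $s=t,t+1,\ldots$. Since $\psi'(t)=\sum_{k\ge0}(t+k)^{-2}$ \cite[Sec.~5.15]{DLMF}, we get
\begin{equation}
\psi'(t+\tfrac12)<\frac1t<\psi'(t)-\frac1{2t^2}.
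\end{equation}
Thus $u'(t)=1-t\psi'(t+\frac12)>0$ and $v'(t)=1+\frac1{2t}-t\psi'(t)<0$. The two limits follow on substituting Stirling's expansions \cite[Sec.~5.11]{DLMF},
\begin{align}
\log\Gamma(t)&=(t-\tfrac12)\log t-t+\tfrac12\log(2\pi)+o(1),\\
\psi(t)&=\log t-\frac1{2t}+O(t^{-2}),
\end{align}
valid as $t\to\infty$, into the definitions of $u$ and $v$. \qed

\end{document}
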